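# Block Coordinate Descent for Tikhonov Regularized Deep Neural Networks: A Short Convergence Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zhang and Brand (2017) asserts that their block coordinate descent (BCD) algorithm for ReLU networks converges, that its limit is stationary, and that the rate is R-linear. **The theorem is false as stated, so it cannot be proved at full strength.** A network with one hidden unit refutes the last two assertions, even with the suggested step sizes. We prove the first assertion, with the original error bound, in a few lines and without the original Lipschitz assumption. We then recover stationarity for non-summable step sizes, and the R-linear rate under a further local condition.

## 1 Introduction

A deep neural network (DNN) with ReLU activations can be trained by treating its hidden outputs as nonnegative variables and penalizing their mismatch with the preceding layers. The resulting objective is convex in each of three blocks. Zhang and Brand [1] minimize it by computing a proximal point for each block in turn and moving a fraction $\theta_t\in[0,1]$ of the way towards it.

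Their Theorem 1 assumes that the objective is bounded below and Lipschitz in each block, and that $\sum_{k\ge t}\theta_k/(1-\theta_k)\to0$. It makes three claims for every initial point:

- **(A)** The iterates converge. The error bound given in the proof is $O\big(\sum_{k\ge t}\theta_k/(1-\theta_k)\big)$.
- **(B)** The limit is a stationary point.
- **(C)** The convergence is R-linear.

**Contributions:**

1. We prove (A), including its bound, using only block convexity and the lower bound on the objective (Thm. 1).
2. We disprove (B) and (C) under the hypotheses of [1], and show that the bound in (A) is sharp up to a constant (Thm. 2).
3. We prove corrected versions of (B) and (C) for the same update rule (Thm. 3).

The proof of (A) in [1] combines the three-point property, a lemma on an implicitly centered proximal step, and three Lipschitz constants. None of these is needed. The proximal penalty cannot exceed the decrease in the objective that it buys, and that decrease cannot exceed the initial optimality gap. Hence step $t$ has length $O(\theta_t/(1-\theta_t))$. Removing the Lipschitz assumption is useful, because it fails when the penalized activations range over the whole nonnegative orthant.

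The same estimate explains the errors. The argument for (B) in [1] infers from convergence that no descent direction remains, but summable steps bring the iterates to rest whether or not one remains. The argument for (C) needs the tail sums to decay geometrically, which is not assumed.

### 1.1 Related Work

**(1) Summable vs. Non-summable Steps:** Requiring $\sum_t\theta_t=\infty$ is classical. The closest result to part 1 of Thm. 3 is that of Razaviyayn et al. [2, Thm. 1] on relaxed block updates. It assumes Lipschitz gradients, sufficiently small steps and, for cyclic updates, monotone steps. For BCD with a shrinking search radius, Lyu [3] remarks that summable radii force convergence without guaranteeing stationarity. Thm. 2 exhibits this phenomenon in the setting of [1]. We know of no earlier counterexample to that paper's theorem.

**(2) Relaxed vs. Unrelaxed BCD:** Comparing a proximal point with the current iterate is the standard first step in analyzing proximal BCD; see Grippo and Sciandrone [4] and Xu and Yin [5]. Lau et al. [6] and Zeng et al. [7] analyze other BCD algorithms for DNNs through the Kurdyka–Łojasiewicz inequality. Their results do not cover the summable relaxation of [1].

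**(3) Subsequence vs. Whole-Sequence Convergence:** Lemma 2 and part 2 of Thm. 3 adapt the capture and finite-length argument found in Attouch, Bolte and Svaiter [8]. Frankel, Garrigos and Peypouquet [9] extended that argument to vanishing steps and obtained rates of the form given here.

## 2 Tikhonov Regularized Networks

### 2.1 Problem Setup

**Key Notations:** The training samples are $(x_i,y_i)$. The variable $u_{i,n}\ge0$ represents the output of hidden layer $n\le N$ on sample $i$, with $u_{i,0}=x_i$. Layer $n$ reads the layers $m\in\mathcal M_n$ through matrices $W_{n,m}$, and $V$ is the output matrix. We write
$$z=(z_1,z_2,z_3)=\big(\{u_{i,n}\}_{n\ge1},\,V,\,\{W_{n,m}\}\big)\in Z=Z_1\times Z_2\times Z_3,$$
where each $Z_j$ is nonempty, closed and convex. All norms are Euclidean (Frobenius for matrices).

### 2.2 The Objective

For a real-valued convex loss $\ell(y,\cdot)$ and constants $\gamma_n\ge0$, the objective of [1] is
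$$f(z)=\sum_i\ell(y_i,Vu_{i,N})+\sum_{i,n}\frac{\gamma_n}{2}\Big\|u_{i,n}-\sum_{m\in\mathcal M_n}W_{n,m}u_{i,m}\Big\|^2. \tag{1}$$
It is continuous. It is also convex in each block, since with two blocks fixed every term is a convex function of an affine map.

## 3 Block Coordinate Descent Algorithm

### 3.1 Training

Fix $z^0\in Z$ and a schedule $\theta_t\in[0,1]$. Put $\lambda_t=(1-\theta_t)^2$ and $S_t=\sum_{k\le t}\theta_k$. Iteration $t$ of [1, Alg. 1] performs the following for $j=1,2,3$, where $\phi_{t,j}=f(z^t_{<j},\,\cdot\,,z^{t-1}_{>j})$:
$$\hat z^t_j\in\operatorname*{arg\,min}_{a\in Z_j}\ \phi_{t,j}(a)+\frac{\lambda_t}{2}\|a-z_j^{t-1}\|^2,\qquad z^t_j=z^{t-1}_j+\theta_t(\hat z^t_j-z^{t-1}_j). \tag{2}$$
The minimizer exists and is unique if $\theta_t<1$. If $\theta_t=1$ we presume, as [1] does, that one exists, and we allow any choice. We write $d^t=\hat z^t-z^{t-1}$, so that $z^t-z^{t-1}=\theta_td^t$.

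### 3.2 A One-Unit Demonstration

Take one hidden unit, one sample $(x,y)=(1,0)$, $\gamma_1=1$, and the loss $\ell(y,s)=|s-y|^q/q$ with $q\in\{2,3\}$. We consider (1) on a box:
$$f(u,v,w)=\frac{(uv)^q}{q}+\frac{(u-w)^2}{2},\qquad Z=[0,1]\times[\tfrac12,1]\times[0,1]. \tag{3}$$
As a polynomial on a compact box, $f$ is bounded below and Lipschitz. It therefore meets all the assumptions of [1].

**Proposition 1.** *Let $(u_t,v_t,w_t)$ be the iterates for (3) under any schedule. Put $m_t=\min\{u_t,w_t\}$ and suppose $m_0>0$. Then*
$$m_t\ge m_0e^{-S_t}\quad\text{if }q=2,\qquad\qquad m_t\ge\frac1{1/m_0+S_t}\quad\text{if }q=3.$$

*Proof.* Let $u,v,w,m$ be the values at time $t-1$, and assume inductively that $m>0$. The objective of the $u$-subproblem has the strictly increasing derivative
$$h(s)=v^qs^{q-1}+(s-w)+\lambda_t(s-u).$$
At $s_0=m/(1+m^{q-2})<m$ we have $h(s_0)\le s_0m^{q-2}+s_0-m=0$. Hence $\hat u_t\ge s_0$, and convexity of $s\mapsto1/s$ gives
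$$\frac1{u_t}\le\frac{1-\theta_t}{m}+\frac{\theta_t}{s_0}=\frac1m+\theta_tm^{q-3}.$$
Next, $\hat w_t=(u_t+\lambda_tw)/(1+\lambda_t)$, so $w_t$ lies between $u_t$ and $w$. Thus $m_t>0$ and $1/m_t\le1/m+\theta_tm^{q-3}$. Iterating gives both bounds, using $1+\theta_t\le e^{\theta_t}$ when $q=2$. ∎

## 4 Convergence Analysis

### 4.1 Preliminaries

**Definition 1 (Admissible Schedule).** A schedule is *admissible* if it satisfies the condition of [1] that $\sum_{k\ge t}\theta_k/(1-\theta_k)\to0$. Equivalently, $\sum_t\theta_t<\infty$. Finitely many $\theta_t$ may equal $1$, as in the schedule $\theta_t=t^{-2}$ suggested there.

**Definition 2 (Stationarity).** For differentiable $f$, a point $z\in Z$ is *stationary* if $\langle\nabla f(z),z'-z\rangle\ge0$ for all $z'\in Z$. A point is a *block minimizer* if no feasible change of a single block lowers $f$.

For differentiable $f$, adding the three first-order conditions shows that a block minimizer is stationary. Points with $\nabla f=0$ are also stationary, so our counterexample refutes that reading of (B) too.

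**Definition 3 (R-linear Rate).** The convergence $z^t\to z^\infty$ is *R-linear* if $\|z^t-z^\infty\|=O(r^t)$ for some $r\in(0,1)$. This is equivalent to the definition in [1].

**Definition 4 (Łojasiewicz Exponent).** Let $N_Z(z)$ be the normal cone of $Z$ at $z$. A differentiable $f$ has *exponent* $\alpha\in[\frac12,1)$ at $\bar z$ if, for some $C$ and all $z\in Z$ near $\bar z$,
$$|f(z)-f(\bar z)|^\alpha\le C\operatorname{dist}\big(0,\nabla f(z)+N_Z(z)\big). \tag{4}$$

### 4.2 Theoretical Results

**Assumption on $f$.** We assume only that $f$ is bounded below on $Z$, and put $\Delta=f(z^0)-\inf_Zf$.

Define the decreases offered by the proximal points, and the decrease actually obtained, by
$$g_{t,j}=\phi_{t,j}(z_j^{t-1})-\phi_{t,j}(\hat z_j^t),\qquad g_t=\sum_{j=1}^3g_{t,j},\qquad\varepsilon_t=f(z^{t-1})-f(z^t).$$

**Lemma 1.** *For every schedule, $\ \frac12(1-\theta_t)^2\|d^t\|^2\le g_t\le3\Delta\ $ and $\ \theta_tg_t\le\varepsilon_t$.*

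*Proof.* Comparing $\hat z_j^t$ with $a=z_j^{t-1}$ in (2) gives $g_{t,j}\ge\frac12\lambda_t\|d_j^t\|^2$. By convexity, updating block $j$ lowers $f$ by at least $\theta_tg_{t,j}\ge0$. So $f$ never increases, and $g_{t,j}\le f(z^0)-\inf_Zf=\Delta$. Sum over $j$. ∎

**Theorem 1 (Claim (A)).** *For every admissible schedule and every $z^0\in Z$, the iterates converge to some $z^\infty\in Z$. Whenever $\theta_k<1$ for all $k>t$,*
$$\|z^t-z^\infty\|\le\sqrt{6\Delta}\,\sum_{k>t}\frac{\theta_k}{1-\theta_k}.$$

*Proof.* By Lemma 1, $\|z^k-z^{k-1}\|=\theta_k\|d^k\|\le\sqrt{6\Delta}\,\theta_k/(1-\theta_k)$. Summing over $k>t$ shows that the sequence is Cauchy in the closed set $Z$, and gives the bound. ∎

**Corollary 1.** *If $\theta_t=t^{-p}$ with $p>1$, the error is $O(t^{1-p})$. If $\theta_t=O(r^t)$ with $0<r<1$, the convergence is R-linear.*

*Proof.* For large $k$ we have $\theta_k/(1-\theta_k)\le2\theta_k$. Apply Thm. 1. ∎

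The first of these bounds is what [1] calls convergence of order one. So if (C) is read as referring only to the tail-sum bound, Thm. 1 proves it. With R-linearity as actually defined, it fails, and (B) fails on either reading.

**Theorem 2 (Claims (B) and (C) are false).** *Consider (3) with any initial point satisfying $u_0,w_0>0$.*

1. *Let $q=2$. For every admissible schedule, $z^\infty$ is not stationary, and there is $c>0$ with $\|z^t-z^\infty\|\ge c\sum_{k>t}\theta_k$ for all large $t$. In particular, for $\theta_t=t^{-2}$ the error is eventually at least $c/(t+1)$.*
2. *Let $q=3$. No schedule in $[0,1]$, admissible or not, gives R-linear convergence to a stationary point.*

*Proof.* If $(u,v,w)$ is stationary, testing with $z'=(0,v,0)$ gives $-(uv)^q-(u-w)^2\ge0$. Since $v\ge\frac12$, every stationary point has $u=w=0$.

1\. The limit $z^\infty=(u,v,w)$ exists by Thm. 1. Prop. 1 gives $u\ge m_0\exp(-\sum_t\theta_t)>0$, so the limit is not stationary. Solving the quadratic subproblems and using $\lambda_t\to1$, we get
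$$\hat u_t-u_{t-1}=\frac{w_{t-1}-(1+v_{t-1}^2)u_{t-1}}{1+v_{t-1}^2+\lambda_t}\to\frac{w-u-v^2u}{2+v^2},\qquad \hat w_t-w_{t-1}=\frac{u_t-w_{t-1}}{1+\lambda_t}\to\frac{u-w}{2}.$$
As $v^2u>0$, one of these limits is a number $\beta\ne0$. The corresponding coordinate moves by $(\beta+o(1))\theta_k$ at step $k$. Summing over $k>t$ gives the lower bound with $c=|\beta|/2$.

2\. By Prop. 1, the distance from $z^t$ to any stationary point is at least $u_t\ge1/(1/m_0+t)$. ∎

**Remark (Unconstrained Weights).** The failure of (B) is not caused by the box in (3). Take the squared loss, two samples $(\pm1,1)$, activations $u=(u_+,u_-)\ge0$, and $v,w\in\mathbb R$:
$$f=\tfrac12\sum_\pm\big[(vu_\pm-1)^2+(u_\pm\mp w)^2\big].$$
At a stationary point, the derivative of $s\mapsto f(su,v/s,sw)$ vanishes at $s=1$. This forces $u_\pm=\pm w$, and hence $u=0$. On the other hand, the proximal points are
$$\hat u_\pm=\frac{\max\{0,\,v\pm w+\lambda_tu_\pm\}}{1+v^2+\lambda_t},\qquad\hat v=\frac{u_++u_-+\lambda_tv}{\|u\|^2+\lambda_t},$$
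so every block update preserves the property that $u\ne0$ and $v>0$. Start from such a point with an admissible schedule. Since $\hat u\ge0$, for large $T$ we have the entrywise bound $u_\infty\ge u_T\prod_{t>T}(1-\theta_t)\ne0$. The limit is again not stationary.

To recover (B) we must change the schedule. One more elementary fact is needed.

**Lemma 2.** *Let $\bar z$ be an accumulation point of $(z^t)$, let $\rho>0$, and let $b_t\ge0$ be summable. Suppose that for all large $t$,*
$$\|z^{t-1}-\bar z\|<\rho\quad\Longrightarrow\quad\|z^t-z^{t-1}\|\le b_t.$$
*Then $z^t\to\bar z$, and $\|z^t-\bar z\|\le\sum_{k>t}b_k$ for all large $t$.*

*Proof.* Choose a large $T$ with $\|z^T-\bar z\|+\sum_{k>T}b_k<\rho$. By induction, all later iterates stay within $\rho$ of $\bar z$ and all later steps obey the bound. The sequence is therefore Cauchy, and its limit must be $\bar z$. Summing the steps gives the estimate. ∎

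**Theorem 3 (Corrected (B) and (C)).** *Suppose that $\sum_t\theta_t=\infty$ and $\limsup_t\theta_t<1$. Let $\bar z$ be an accumulation point of the iterates; one exists if $Z$ is bounded.*

1. *The point $\bar z$ is a block minimizer. In particular, it is stationary if the loss is differentiable.*
2. *If moreover $\nabla f$ is Lipschitz near $\bar z$ and $f$ has exponent $\alpha$ at $\bar z$, then $z^t\to\bar z$. If $\alpha=\frac12$, then $\|z^t-\bar z\|=O(e^{-cS_t})$ for some $c>0$. This rate is R-linear for any constant $\theta_t\equiv\theta\in(0,1)$.*

*Proof.* Throughout, $t$ is large. By Lemma 1, $\sum_t\varepsilon_t\le\Delta$ and $\|d^t\|\le\kappa\sqrt{g_t}$ for some constant $\kappa>0$. Together with $\theta_tg_t\le\varepsilon_t$, this yields
$$\|z^t-z^{t-1}\|\le\kappa\sqrt{\varepsilon_t}\to0,\qquad\sqrt{g_t}\,\|z^t-z^{t-1}\|\le\kappa\varepsilon_t. \tag{5}$$

1\. Suppose that replacing block $j$ of $\bar z$ by some $a\in Z_j$ lowers $f$. Define
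$$H(z)=f(z)-f(z_{<j},a,z_{>j})-\tfrac12\|a-z_j\|^2.$$
Replacing $a$ by $\bar z_j+s(a-\bar z_j)$ retains at least a fraction $s$ of the decrease at $\bar z$, by convexity, and multiplies the quadratic term there by $s^2$. Taking $s$ small, we may assume $H(\bar z)>0$. By continuity, there are $\delta,\rho>0$ such that $H\ge\delta$ at all points of $Z$ within $2\rho$ of $\bar z$.

Suppose $\|z^{t-1}-\bar z\|<\rho$. By (5), the point $z'=(z^t_{<j},z^{t-1}_{\ge j})$ is within $2\rho$ of $\bar z$. Comparing $\hat z_j^t$ with $a$ in (2), and using $0\le\lambda_t\le1$, gives
$$g_t\ge g_{t,j}\ge H(z')\ge\delta.$$
By (5), it follows that $\|z^t-z^{t-1}\|\le\kappa\varepsilon_t/\sqrt\delta$. Lemma 2 now gives $z^t\to\bar z$, so $g_t\ge\delta$ for all large $t$. Then $\delta\theta_t\le\varepsilon_t$, which contradicts $\sum_t\theta_t=\infty$.

2\. The numbers $e_t=f(z^t)-f(\bar z)$ decrease to $0$. Choose $\rho>0$ so that (4) and the Lipschitz bound hold within $2\rho$ of $\bar z$. We claim that, for some constant $K\ge1$,
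$$\|z^{t-1}-\bar z\|<\rho\quad\Longrightarrow\quad e_{t-1}^\alpha\le K\sqrt{g_t}. \tag{6}$$
If $\|d^t\|\ge\rho$, this follows from $\sqrt{g_t}\ge\rho/\kappa$ and $e_{t-1}\le\Delta$.

Otherwise, the product of the three segments $[z_j^{t-1},\hat z_j^t]$ lies within $2\rho$ of $\bar z$. On this product, $\nabla f=\nabla f(\hat z^t)+O(\|d^t\|)$, with constants independent of $t$. This has two consequences.

- The optimality conditions for (2) read $-\nabla\phi_{t,j}(\hat z_j^t)-\lambda_td_j^t\in N_{Z_j}(\hat z_j^t)$. So the right side of (4) at $\hat z^t$ is $O(\|d^t\|)$, and $f(\hat z^t)-f(\bar z)=O(\|d^t\|^{1/\alpha})$.
- By the mean value theorem, both $g_t$ and $f(z^{t-1})-f(\hat z^t)$ equal $-\langle\nabla f(\hat z^t),d^t\rangle+O(\|d^t\|^2)$.

Therefore
$$e_{t-1}\le g_t+O(\|d^t\|^2)+O(\|d^t\|^{1/\alpha})=O\big(g_t^{1/(2\alpha)}\big),$$
where we used $\|d^t\|\le\kappa\sqrt{g_t}$, $g_t\le3\Delta$ and $2\alpha\ge1$. This proves (6).

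If $\|z^{t-1}-\bar z\|<\rho$ and $e_{t-1}>0$, then (5), (6) and concavity of $s\mapsto s^{1-\alpha}$ give
$$\|z^t-z^{t-1}\|\le\kappa K\,\frac{e_{t-1}-e_t}{e_{t-1}^\alpha}\le\frac{\kappa K}{1-\alpha}\big(e_{t-1}^{1-\alpha}-e_t^{1-\alpha}\big).$$
If $e_{t-1}=0$, the step is zero by (5) and the final bound still holds. These bounds telescope, so Lemma 2 gives $z^t\to\bar z$ and $\|z^t-\bar z\|=O(e_t^{1-\alpha})$.

Finally, let $\alpha=\frac12$. Lemma 1 and (6) give $e_t\le e_{t-1}-\theta_tg_t\le(1-\theta_t/K^2)e_{t-1}$ for all large $t$. The stated rate follows with $c=1/(2K^2)$. ∎

**Remark (When (4) Holds).** Bolte, Daniilidis and Lewis [10, Thm. 3.1] prove that a subanalytic function with closed domain, continuous on that domain, satisfies the Łojasiewicz inequality with some exponent below $1$ at each critical point. Apply this to $f$ plus the indicator of $Z$. For the squared loss and compact semialgebraic $Z$, the whole sequence in Thm. 3 then converges to a stationary point from every start. Part 2 of Thm. 2 shows that, for general convex losses, an R-linear rate needs an extra condition such as $\alpha=\frac12$.

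## 5 Conclusion

With the schedules of Zhang and Brand, convergence and its sharp rate follow from one comparison in the proximal subproblem and one use of convexity. The limit need not be stationary, and the rate need not be R-linear. For differentiable losses, non-summable steps bounded away from $1$ make every accumulation point stationary. With a locally Lipschitz gradient, constant steps give an R-linear rate at points of Łojasiewicz exponent $\frac12$. These results concern only the theory in [1], and not its experiments.
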